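# Optimal finite-time community recovery in multilayer graphs with unknown time-varying edge probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study $T$ graphs on $n$ nodes that share their communities, while the edge probability matrix is unknown and changes with time. [Wang and Zhang] give a finite-time bound, with failure probability of order $1/T$, for ergodic matrices with nonsingular mean. We determine the optimal error exponent, up to constants depending on community balance, for arbitrary matrices. If $J$ is the total Hellinger separation between communities, the exponent is $\min\{J,\,n^3J^4/T^3\}$. No assumption on rank, assortativity, density or mixing is needed. A companion bound answers a question of [Lei et al., 2024]. For ergodic matrices, we also find the exact first-order number of graphs needed to recover the communities with confidence $1-\delta$. A single rule attains it for every identifiable process.

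## I. INTRODUCTION

Let $A^1,\dots,A^T$ be the adjacency matrices of graphs on a common set of $n$ nodes. Suppose that each graph is a stochastic blockmodel with the same partition $C$, but with its own edge probability matrix $P^t$. We want to know how accurately $C$ can be recovered at a finite time $T$. The difficulty is that every new layer brings new unknown parameters.

Theorem 8 of [Wang and Zhang] addresses this question by spectral clustering of the average graph. It assumes that $(P^t)$ is stationary and ergodic with nonsingular mean, and its failure probability is of order $1/T$. Averaging can erase the communities, however, even when every layer displays them.

The first part of this paper treats arbitrary sequences $(P^t)$. Let $J$ be the Hellinger information available about one node when the matrices are known. We show that the minimax probability of misclassifying at least $m$ nodes behaves as
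$$\exp\big(-\Theta(m\min\{J,\ n^3J^4/T^3\})\big).$$
Theorems 6 and 10 give the precise ranges. In particular, for $T\le e^n$, a vanishing misclassification rate can be guaranteed exactly when
$$J\to\infty\quad\text{and}\quad J/(T/n)^{3/4}\to\infty .$$

The second part returns to ergodic sequences, for which no fixed horizon suits all processes. We give a stopping rule whose observation time is asymptotically optimal, including the constant, for each process separately (Theorem 11).

### A. Notations and Definitions

Fix $K\ge2$. Let $\mathcal C$ be the set of partitions $C=\{C_1,\dots,C_K\}$ of $[n]$ whose class sizes $n_k$ are all at least 3. Put $\beta=n/n_{\min}$, so that $\beta\ge K$. The symbols $\kappa$ (small), $B$ (large), $\gtrsim$ and $\asymp$ refer to positive constants depending only on an upper bound for $\beta$. Their values may change between occurrences.

The metric $d(C,C')$ is the least number of disagreeing nodes over all relabelings. The *block* $(a,k)$ is the set of node pairs joining $C_a$ to $C_k$.

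**Definition 1.** Given $C\in\mathcal C$ and symmetric matrices $P^t\in[0,1]^{K\times K}$, the indicators $A^t_e$ are independent over node pairs $e$ and times $t$. They are Bernoulli$(P^t_{ak})$ for $e$ in block $(a,k)$. If the matrices are random, this holds conditionally on them.

Write
$$v(p,q)=p+q-2pq,\qquad \chi(p,q)=(p-q)^2/v(p,q),$$
with $0/0=0$. Direct calculation gives
$$|p-q|\le v(p,q)\le\min\{p+q,\,2-p-q\}\le 2v(p,q).\tag{1}$$
Hence $\chi\le|p-q|$. Also, $\chi$ is within a factor 2 of the squared Hellinger distance between the two Bernoulli laws, where $H^2(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2$.

**Definition 2.** Let $\bar P=T^{-1}\sum_tP^t$, and let $\rho$ bound all entries of all the $P^t$. Set
$$J=\min_{a\ne b}\sum_{t,k}n_k\,\chi(P^t_{ak},P^t_{bk}),\qquad J_\rho=\min_{a\ne b}\sum_{t,k}n_k\frac{(P^t_{ak}-P^t_{bk})^2}{\rho},$$
$$\bar J=T\min_{a\ne b}\sum_kn_k\,\chi(\bar P_{ak},\bar P_{bk}).$$
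With $\Psi_j(x)=x\min\{1,nx/T\}^j$, the *exponent* of the sequence is
$$r=\max\{\Psi_3(J),\ \Psi_1(J_\rho),\ \bar J\}.$$

### B. Proposed approach

A candidate partition asserts that certain edges are equally likely. We bet against that assertion, using other edges of the same layer to choose a side. If the candidate is correct, the bet is exactly fair whatever $P^t$ is, so no bias accumulates over time.

**Definition 3.** A *probe* consists of two lists $(e_j,f_j)_{j\le N}$ and $(e'_j,f'_j)_{j\le N'}$ of node pairs, all distinct, with $1\le N\le N'$.

- It is *fair for $C'$* if, for each $j\le N$, the pairs $e_j$ and $f_j$ lie in the same block of $C'$.
- It has *type $(a,b,k)$ for $C$* if all $e_j,e'_j$ lie in block $(a,k)$ of $C$ and all $f_j,f'_j$ lie in block $(b,k)$.

A *bet* with stake $0<\eta\le1/32$ pays
$$W(A)=\prod_{j\le N}\big(1+\eta g\,(A_{e_j}-A_{f_j})\big).$$
Here $g$ is $+1$, $-1$, or the *learned direction*
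$$\hat g(A)=\frac{\sum_{j\le N'}(A_{e'_j}-A_{f'_j})}{\sum_{j\le N'}|A_{e'_j}-A_{f'_j}|}.$$
Its total payoff is $W_T=\prod_{t\le T}W(A^t)$.

Lemma 4 supplies a probe $\Pi(C,C',k)$ for each $C\ne C'$ and $k\in[K]$. We use the stakes $2^{-j}$ with $5\le j\le13+\log_2(nT)$. Ranging over $k$, the stake and the three directions gives $G\le3K(13+\log_2(nT))$ bets.

---
**Algorithm 1** LeastRefutedPartition

**Input:** $A^1,\dots,A^T$ and $K$.

1. For distinct $C'',C'\in\mathcal C$, let $\overline W(C'',C')$ be the average total payoff of the $G$ bets on the probes $\Pi(C'',C',k)$.
2. With $w_m=(2eKn/m)^{-m}$, put $\mathcal E(C')=\sum_{C''\ne C'}w_{d(C'',C')}\overline W(C'',C')$.

**Output:** a minimizer $\hat C$ of $\mathcal E$ over $\mathcal C$.

---

The algorithm has no tuning parameter. It takes time $K^{2n}\mathrm{poly}(n,T)$. Section V-D gives a polynomial-time version for large $T$.

## II. RELATED WORK

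The ergodic model comes from [Han et al., 2015]. They prove consistency of maximum likelihood as $T\to\infty$ when every layer separates the communities, the entries stay away from 0 and 1, and the communities are large enough. They also report that it can fail on 16 nodes. Corollary 7 needs only three nodes per community and a separation condition that is necessary.

Sharp exponents are known for assortative layers [Paul and Chen, 2016], [Chen et al., 2022]. We do not improve their constants. For general layers, [Lei et al., 2020], [Bhattacharyya and Chatterjee, 2020] and [Lei and Lin, 2023] state polynomial error bounds under eigenvalue conditions. The last of these assumes $\sum_t(P^t)^2\succeq\kappa_0\rho^2T\,\mathrm{Id}$ and $n\rho\sqrt T\gtrsim\sqrt{\log(n+T)}$.

The closest work is [Lei et al., 2024]. For two equal communities, two specified matrices and $n^2\rho\to\infty$, they show that the statistical threshold is governed by $nT\rho$. They ask for a corresponding upper bound under the eigenvalue condition above, and Corollary 8 provides it. They also give low-degree evidence that polynomial-time algorithms cannot reach this threshold. Superpolynomial worst-case time is therefore expected of any statistically optimal method.

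Several of our tools have precedents:

- Estimation from pairwise tests goes back to Le Cam and Birgé [Birgé, 2006].
- Pairing wrongly merged nodes follows [Choi et al., 2012].
- Fair bets and their link to information projections are developed in [Grünwald et al., 2024]. [Yanchenko et al., 2025] use such e-values to test whether a temporal network has communities.
- Theorem 11 follows the program of [Chernoff, 1959].
- The shape of $\Psi_1$ appears in Gaussian mixtures [Ndaoud, 2022].
- A power $3/4$ appears in Hellinger closeness testing [Diakonikolas and Kane, 2016]. Masking rare informative observations by frequent uninformative ones is a device from that literature [Chan et al., 2014].

## III. OUTLINE OF WORK

Section IV analyzes a bet on one graph. Section V proves the upper bound, the matching lower bound, the stopping theorem and the running time guarantee. Section VI gives two examples that explain our hypotheses.

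## IV. THE STATIC SETTING

We first show that a partition with many errors admits a large probe.

**Lemma 4.** Let $C,C'\in\mathcal C$ with $d(C,C')=m\ge1$, and let $\beta$ refer to $C$. There are $a\ne b$ such that, for every $k$, some probe $\Pi(C,C',k)$ is fair for $C'$, has type $(a,b,k)$ for $C$, and satisfies
$$N'\ge\frac{n^2}{9\beta^2},\qquad \alpha:=\frac N{N'}\ge\frac m{3\beta^3n}.$$

*Proof.* Mark a largest entry in each column $l$ of the table $|C_a\cap C'_l|$, and let $z$ be the largest unmarked entry. If the marks lie in distinct rows, then $m\le K^2z$. Otherwise some row has no mark, so $n_{\min}\le Kz$ and $m\le n\le\beta Kz$. In both cases $z\ge z':=\lceil m/\beta^2\rceil$.

Hence some class of $C'$ contains sets $U\subset C_a$ and $U'\subset C_b$ of size $z'$, with $a\ne b$. Note that $z'\le\lceil n_{\min}/2\rceil\le2n_{\min}/3$.

Match $U$ with $U'$. For matched nodes $i,i'$ and each $w\in C_k\setminus(U\cup U')$, form the couple $(\{i,w\},\{i',w\})$. Both members lie in the same block of $C'$. There are at least $z'n_{\min}/3\ge mn/(3\beta^3)$ couples.

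Put $N'=\lfloor\frac12\binom{n_{\min}}2\rfloor$, so that $n_{\min}^2/9\le N'\le n^2$. Take these couples as the first list, truncated to length $N'$ if necessary. Every block has at least $2N'$ node pairs, so enough remain for the second list. ∎

The next proposition is the main estimate. It shows that learning the direction costs $O(\eta^2)$ per layer at every density, and less in nearly empty layers.

**Proposition 5.** Let $A$ be one graph with partition $C$ and matrix $P$. If the probe is fair for $C$, then $\mathbb EW=1$.

If instead it has type $(a,b,k)$, put
$$p=P_{ak},\quad q=P_{bk},\quad u=N'v(p,q),\quad\lambda=N'\chi(p,q),\quad\omega=\min\{1,u\}.$$
Then
$$\log\mathbb EW^{-1}\le-N\big(\eta g(p-q)-2\eta^2v(p,q)\big)\qquad\text{for }g=\pm1,\tag{2}$$
$$\log\mathbb EW^{-1}\le-\alpha\Big(\frac{\eta\lambda\omega}6-128\eta^2(\lambda\omega+\omega^2)\Big)\qquad\text{for }g=\hat g.\tag{3}$$

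*Proof.* Given the second list, the factors of $W$ are independent. For a fair probe each has mean 1.

Now suppose the probe has type $(a,b,k)$. We may assume $u>0$. Put $\gamma=(p-q)/v(p,q)\in[-1,1]$, so that $\lambda=u\gamma^2$. The inequality $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$ gives
$$\mathbb E[W^{-1}\mid g]\le e^{\alpha Z},\qquad Z=u(-\eta\gamma g+2\eta^2g^2).$$
This proves (2). Since $\mathbb Ee^{\alpha Z}\le(\mathbb Ee^Z)^\alpha$, it remains to bound $\mathbb Ee^Z$ for $g=\hat g$.

The denominator $S$ of $\hat g$ is binomial with mean $u$. Given $S\ge1$, the direction $\hat g$ is an average of $S$ independent signs with mean $\gamma$. Thus $\zeta=\sqrt u(\hat g-\gamma)1_{S\ge1}$ is centered, $\zeta^2\le4u$, and
$$Z\le-\tfrac12\eta\lambda1_{S\ge1}-\eta\gamma\sqrt u\,\zeta+4\eta^2\zeta^2.\tag{4}$$

We claim that
$$\mathbb Ee^{\zeta^2/32}\le e^{\omega^2}.\tag{5}$$
For $u\le1$, the left side is at most $1+u(e^{u/8}-1)\le1+u^2$. For $u>1$, the event $S<u/2$ has probability at most $e^{-u/8}$, so it contributes at most 1. On its complement, $\zeta^2/32\le S(\hat g-\gamma)^2/16$. Given $S$, the variable $\sqrt S(\hat g-\gamma)$ is 1-subgaussian by Hoeffding's lemma, so the complement contributes at most $(7/8)^{-1/2}$. The sum is less than $e$, proving (5).

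We now bound the exponential moment of three times each term in (4).

*First term.* From $\Pr(S=0)\le e^{-u}$ and $e^{-u}\ge(2-u)/(2+u)$,
$$\mathbb Ee^{-u1_{S\ge1}}\le e^{-u}(2-e^{-u})\le e^{-u^2/(2+u)}\le e^{-u\omega/3}.$$
Jensen's inequality with the power $3\eta\lambda/(2u)\le1$ gives the bound $e^{-\eta\lambda\omega/2}$.

*Second term.* A centered $X$ with $\mathbb Ee^{X^2}\le e$ satisfies $\mathbb Ee^{sX}\le e^{s^2}$. To see this, use $e^x\le x+e^{x^2}$ when $|s|\le1$, and $2sX\le s^2+X^2$ otherwise. For $u>1$, (5) therefore gives the bound $e^{288\eta^2\lambda\omega}$. For $u\le1$, the exponent has absolute value at most 1 and $\mathbb E\zeta^2\le u^2$. The same bound then follows from $e^x\le1+x+x^2$.

*Third term.* Since $384\eta^2\le1$, (5) and Jensen's inequality give the bound $e^{384\eta^2\omega^2}$.

Hölder's inequality with three equal exponents yields (3). ∎

## V. DYNAMIC COMMUNITY DETECTION

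### A. Performance guarantee upper bound

**Theorem 6.** Let $C\in\mathcal C$, and let $P^1,\dots,P^T$ be arbitrary. For every $1\le m\le n$ such that
$$r\ge B\Big(\log\frac{en}m+\frac{\log\log3T}m\Big),\tag{6}$$
Algorithm 1 satisfies
$$\Pr\big(d(\hat C,C)\ge m\big)\le e^{-\kappa mr}.$$
If $T\le e^n$, then $\mathbb E\,d(\hat C,C)/n\le Be^{-\kappa r}$ with no condition on $r$.

For random matrices with any temporal dependence, conditioning gives
$$\Pr\big(d(\hat C,C)\ge m\big)\le\Pr(r<r_0)+e^{-\kappa mr_0}\tag{7}$$
whenever $r_0$ satisfies (6). In the setting of [Wang and Zhang], $\bar J/T$ has a positive limit. The conditional probability of even one error is then exponentially small in $T$. A much weaker assumption suffices.

**Corollary 7.** Let $(P^t)$ be stationary and ergodic, and put
$$h=\min_{a\ne b}\sum_k\frac{n_k}n\,\mathbb E\chi(P^1_{ak},P^1_{bk}).$$
If $h>0$, meaning that no two rows of $P^1$ are almost surely equal, then almost surely $\hat C=C$ for all large $T$. If $h=0$, then $C$ is not identifiable. For i.i.d. matrices,
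$$\Pr(\hat C\ne C)\le K^2e^{-Th/8}+e^{-\kappa T\min\{nh,\,n^7h^4\}}$$
as soon as $T\min\{nh,n^7h^4\}\ge B\log(n\log3T)$.

**Corollary 8.** If all entries are at most $\rho$ and $\sum_t(P^t)^2\succeq\kappa_0\rho^2T\,\mathrm{Id}$, then
$$r\gtrsim\min\{nT\rho,\ n^3T\rho^2\},$$
with a constant depending also on $\kappa_0$. In particular, if $n^2\rho\to\infty$ and $nT\rho\to\infty$, the misclassification rate tends to zero in probability.

*Proof of the corollaries.* The ergodic theorem gives $J/(nT)\to h$ almost surely. If $h>0$, apply Theorem 6 with $m=1$ and the Borel–Cantelli lemma, conditionally on the matrices. If $h=0$, exchanging two nodes between communities with equal rows leaves the law unchanged. In the i.i.d. case, Chernoff's bound gives $\Pr(J<nTh/2)\le K^2e^{-Th/8}$, and we use (7).

For Corollary 8, evaluate the matrix inequality on differences of coordinate vectors to get $J_\rho\ge2\kappa_0nT\rho/\beta$. Under the stated limits, (6) eventually holds for $m=\lceil\epsilon n\rceil$, for each fixed $\epsilon\in(0,1)$. ∎

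The proof of Theorem 6 rests on the following lemma.

**Lemma 9.** Suppose $r\ge B$ and $a\ne b$. There is $k$ such that every probe of type $(a,b,k)$ with $N'\ge n^2/(9\beta^2)$ admits a bet, with stake in our grid, satisfying $\mathbb EW_T^{-1}\le e^{-\kappa\alpha nr}$.

*Proof.* Use the notation of Proposition 5 with a subscript $t$. For every $\eta^*\in[1/(4096nT),1/32]$, the grid meets $(\eta^*/2,\eta^*]$.

Put $D=\sum_t\lambda_t\omega_t$ and $V=\sum_t\omega_t^2\le T$. If $D\ge1$, choose the stake using $\eta^*=D/(1536(D+V))$. Summing (3) over the independent layers gives
$$-\log\mathbb EW_T^{-1}\ge\frac{\alpha\eta D}{12}\gtrsim\alpha\min\{D,D^2/V\}.\tag{8}$$
In the first two cases below we show $\min\{D,D^2/V\}\gtrsim nr$. This also gives $D\ge1$, because $r\ge B$.

*Case $r=\Psi_3(J)$.* Choose $k$ with $n\sum_t\chi(p_t,q_t)\ge J$. Then $\bar\lambda=T^{-1}\sum_t\lambda_t\gtrsim nJ/T$. Since $u_t\ge\lambda_t$, convexity gives
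$$D\ge\sum_t\frac{\lambda_t^2}{1+\lambda_t}\ge\frac{T\bar\lambda^2}{1+\bar\lambda}.$$
Hence $\min\{D,D^2/V\}\gtrsim T\min\{\bar\lambda,\bar\lambda^4\}\gtrsim n\Psi_3(J)$.

*Case $r=\Psi_1(J_\rho)$.* Put $u_*=2N'\rho\ge u_t$ and $\omega_*=\min\{1,u_*\}$. Choose $k$ so that
$$\Lambda:=\frac{N'}{2\rho}\sum_t(p_t-q_t)^2\gtrsim nJ_\rho.$$
The identity $\lambda_t\omega_t=N'^2(p_t-q_t)^2/\max\{1,u_t\}$ gives $D\ge\Lambda\omega_*$. Moreover $V\le T\omega_*^2$ and $\Lambda\le Tu_*$. Therefore
$$\min\{D,D^2/V\}\ge\min\{\Lambda,\Lambda^2/T\}\gtrsim n\Psi_1(J_\rho).$$

*Case $r=\bar J$.* Choose $k$ with $nT\chi(\bar p,\bar q)\ge\bar J$, where bars denote time averages. By (1) and concavity of the minimum, $\sum_tv(p_t,q_t)\le2Tv(\bar p,\bar q)$. Take $g=\operatorname{sign}(\bar p-\bar q)$ and
$$\eta^*=\frac{|\bar p-\bar q|}{32\,v(\bar p,\bar q)}\ge\frac{\bar J}{32nT}.$$
Summing (2) gives $-\log\mathbb EW_T^{-1}\ge NT\chi(\bar p,\bar q)/80\gtrsim\alpha n\bar J$. ∎

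*Proof of Theorem 6.* At most $(eKn/j)^j=2^{-j}/w_j$ partitions lie at distance $j$ from a given one. All bets in $\mathcal E(C)$ are fair for $C$, so $\mathbb E\,\mathcal E(C)\le1$.

Let $d(C,C')=j$. By Lemmas 4 and 9, one of the bets in $\overline W(C,C')$ satisfies $\mathbb EW_T^{-1}\le e^{-\kappa_1jr}$, where $\kappa_1=\kappa_1(\beta)>0$. Also $\mathcal E(C')\ge w_jW_T/G$. The Markov and Cauchy–Schwarz inequalities give
$$\Pr(\hat C=C')\le\mathbb E\sqrt{\mathcal E(C)/\mathcal E(C')}\le(G/w_j)^{1/2}e^{-\kappa_1jr/2}.$$
Consequently
$$\Pr\big(d(\hat C,C)\ge m\big)\le\sum_{j\ge m}2^{-j}G^{1/2}w_j^{-3/2}e^{-\kappa_1jr/2}.$$

We have $\log G\lesssim\log(en)+\log\log3T$ and $\log(en)\le m\log(en/m)$. For large $B$, condition (6) therefore gives $G^{1/2}w_j^{-3/2}\le e^{\kappa_1jr/4}$ for all $j\ge m$. This proves the tail bound.

If $T\le e^n$, then $\log\log3T\le\log(en)$, so (6) holds for all $m\ge en\,e^{-r/(2B)}$. Summing the tails gives
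$$\mathbb E\,d(\hat C,C)\le en\,e^{-r/(2B)}+\sum_{m\ge1}e^{-\kappa mr}.$$
This proves the last claim for $r\ge1$. For $r<1$ it is trivial. ∎

### B. A matching lower bound

**Theorem 10.** Fix the community sizes, $0<\rho\le1$ and $0<x\le nT\rho/(64\beta)$. Consider either of the following classes:

1. all sequences with $J\ge x$, where we take $\rho=1$ and $r_*=\Psi_3(x)$;
2. all sequences with entries at most $\rho$ and $J_\rho\ge x$, where $r_*=\Psi_1(x)$.

For every estimator and every $1\le m\le n_{\min}/2$,
$$\sup\Pr\big(d(\hat C,C)\ge m\big)\ge\kappa e^{-Bmr_*},\qquad\sup\mathbb E\,d(\hat C,C)/n\ge\kappa e^{-Br_*}.$$
The suprema range over the class and over partitions with the given sizes.

Together with Theorem 6, this gives the minimax exponent in both classes, and the threshold stated in the introduction.

*Proof.* Put $s=8\beta x/(nT)$ and $y=n^2s$, so that
$$\Psi_j(x)\asymp(T/n)\min\{y,y^{j+1}\}.$$
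A *signal layer* has off-diagonal entries $q\le1/2$ and diagonal entries $q(1+\varepsilon\gamma)$. Here $\varepsilon=\pm1$, $0<\gamma\le1/2$ and $\gamma^2q=s$. Such a layer contributes at least $ns/(2\beta)$ to each sum defining $J$. The same holds for $J_\rho$ if $q=\rho/2$. Thus $T/4$ signal layers give the required separation.

Let $C,C'$ differ by $m$ exchanges of nodes between two communities. Their sets $F,F'$ of within-community pairs satisfy $|F|=|F'|$ and $|F\triangle F'|\le2mn$. For three i.i.d. priors on the matrices, we bound the affinity $\mathcal A=\sum\sqrt{QQ'}$ between the two laws of the data. Affinity equals $1-H^2/2$ and multiplies over independent coordinates. Below, $y_0\le1/8$ is a small absolute constant.

*(a) Known sign.* Use signal layers with $q=\rho/2$ and $\varepsilon=1$. Each pair in $F\triangle F'$ has $H^2\le4s\le1/2$ in each layer. Hence
$$\mathcal A\ge e^{-8mTy/n}.$$

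*(b) Random signs, $y<y_0$.* Use $q=\rho/2$ and independent uniform signs. Let $\ell,\ell'$ be the one-layer likelihood ratios of $C,C'$ against the Erdős–Rényi law of density $q$. Write $\mathbb E_0$ for expectation under that law.

Put $s'=s/(1-q)$ and $\psi(j)=\frac12[(1+s')^j+(1-s')^j]$. Then $\mathbb E_0\ell\ell'=\psi(|F\cap F'|)$. Since $\psi(j+1)-\psi(j)\le js'^2e^{js'}$,
$$\mathbb E_0(\ell-\ell')^2=2\big(\psi(|F|)-\psi(|F\cap F'|)\big)\le4e^ymy^2/n.$$

For a fixed sign, the log-likelihood ratio is an affine function of the number of edges in $F$. It is increasing for one sign and decreasing for the other. At the count $q|F|$ it equals $-|F|\operatorname{kl}(q,q(1\pm\gamma))\ge-4y$, where $\operatorname{kl}$ is the Bernoulli relative entropy. Thus $\ell,\ell'\ge e^{-4y}/2$ everywhere. It follows that $H^2\le Bmy^2/n$ per layer, and
$$\mathcal A\ge e^{-BmTy^2/n}.$$

*(c) Masked signs, $y<y_0$.* With probability $1/2$, a layer is a signal layer with $\gamma=1/2$, $q=4s$ and a uniform sign. Call its laws under the two partitions $Q_C$ and $Q_{C'}$. Otherwise the layer has the Erdős–Rényi law $R$ of density $q_1=n^{-2}$. The two mixtures satisfy
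$$H^2\le\sum(Q_C-Q_{C'})^2/R.$$

Put $\Delta=q_1-q\in[q_1/2,q_1]$, $\theta=q/(2\Delta)\le4y$ and $\sigma^2=q_1(1-q_1)$. The products $\prod_{e\in X}(A_e-q_1)/\sigma$, indexed by sets $X$ of node pairs, form an orthonormal basis of $L^2(R)$. The coefficient of $Q_C/R$ at $X$ is
$$(-\Delta/\sigma)^{|X|}\,\mathbb E_\varepsilon(1-\varepsilon\theta)^{|X\cap F|}.$$
The odd powers of $\theta$ cancel, so the expectation lies in $[1,1+\theta^22^{|X|}]$. The coefficients for $C$ and $C'$ agree unless $X$ meets $F\triangle F'$. With $z=4\Delta^2/\sigma^2\le8/n^2$, Parseval's identity gives
$$H^2\le\theta^4\cdot2mn\cdot z(1+z)^{n^2/2}\le Bmy^4/n.$$
Therefore
$$\mathcal A\ge e^{-BmTy^4/n}.$$

*From affinity to risk.* Fix $\lfloor n_{\min}/2\rfloor$ disjoint couples in $C_1\times C_2$, and allow each to be exchanged or not. Two partitions in this hypercube that differ in $m$ exchanges are at distance $2m$.

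The two error probabilities of any test sum to at least $\mathcal A^2/2$. The two-point argument thus gives a Bayes probability of at least $\mathcal A^2/4$ of making $m$ or more errors.

For the expected error, round $\hat C$ to a nearest vertex of the hypercube, which at most doubles its distance from $C$. Apply the testing bound with $m=1$ in each coordinate (Assouad's argument). The Bayes misclassification rate is then at least $\kappa\mathcal A^2$.

It remains to choose the prior. If $y\ge y_0$, use (a) for both classes. If $y<y_0$, use (b) for class 2 and (c) for class 1.

Prior (c) leaves class 1 only if fewer than $T/4$ layers carry signal, which has probability at most $e^{-T/8}$. For small $y_0$, both risk bounds are at least $\kappa e^{-T/16}$. Removing this event therefore costs at most a factor 2 once $T\ge T_0(\beta)$. For $T<T_0(\beta)$ and $y<y_0$, prior (a) already gives constant lower bounds. ∎

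### C. The optimal observation time for each ergodic process

Fix $n$ and $K$. An *instance* is a partition $C\in\mathcal C$ together with a stationary ergodic law of $(P^t)$ having $h>0$. Its graph sequence is also stationary and ergodic, being a function of $(P^t)$ and an independent i.i.d. sequence.

A stopping time $\tau$ with output $\hat C$ is *$\delta$-correct* if $\Pr(\tau<\infty,\hat C\ne C)\le\delta$ on every instance.

Let $Q_L$ be the law of the first $L$ graphs. Let $\mathcal M_L(C')$ be the compact convex set of laws of $L$ graphs with partition $C'$ and arbitrary random matrices. Define
$$I=\min_{C'\in\mathcal C\setminus\{C\}}\ \sup_{L\ge1}\ \frac1L\min_{R\in\mathcal M_L(C')}\mathrm{KL}(Q_L\|R).$$

**Theorem 11.** Every instance has $0<I<\infty$, and the following hold.

1. There are $\delta$-correct rules, depending only on $n,K,\delta$, such that on every instance
$$\limsup_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}\le\frac1I\quad\text{almost surely}.$$
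2. For all $\delta$-correct rules, every instance and every $\epsilon>0$,
$$\Pr\big(\tau_\delta\le(1-\epsilon)\log(1/\delta)/I\big)\to0\quad\text{as }\delta\to0.$$
3. Fix the law of $(P^t)$, with entries in $[\epsilon_0,1-\epsilon_0]$ for some $\epsilon_0>0$. If $n\to\infty$ and $n_k/n\to\pi_k>0$, then
$$\frac In\to I_\infty:=\min_{a\ne b}\sum_k\pi_k\,\mathbb E\operatorname{kl}(P^1_{ak},P^1_{bk}).$$

*Proof.* Finiteness holds because $\mathcal M_L(C')$ contains the uniform law. For positivity, use
$$\mathrm{KL}(Q\|R)\ge\mathbb E_Q\log\varphi-\log\mathbb E_R\varphi.\tag{9}$$
Take for $\varphi$ the learned bet on $\Pi(C,C',k)$, with $k$ chosen so that $\mathbb E\lambda\ge N'h$. Its mean is 1 under every $R\in\mathcal M_1(C')$. By (3) and conditional Jensen,
$$\mathrm{KL}(Q_1\|R)\ge\alpha\big(\eta\,\mathbb E[\lambda\omega]/6-128\eta^2(\mathbb E[\lambda\omega]+1)\big).\tag{10}$$
This is positive for small $\eta$.

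*Part 1.* For each $C'$, enumerate by $j=1,2,\dots$ all triples consisting of

- a length $L$;
- an offset in $\{0,\dots,L-1\}$;
- a nonnegative rational-valued function $\varphi$ of $L$ graphs with $\mathbb E_R\varphi\le1$ for all $R\in\mathcal M_L(C')$.

For each triple, multiply $\varphi$ over the successive disjoint windows of length $L$ that follow the offset. Discard $C'$ when, for some $j$, the $j$th product reaches $2^j/\delta$. Stop when at most one partition remains, and output it (or any partition if none remains).

Given the matrices, each product for the true $C$ is a nonnegative supermartingale started at 1. By Ville's maximal inequality, $C$ is ever discarded with probability at most $\sum_j2^{-j}\delta=\delta$.

Now fix $C'\ne C$ and $\epsilon>0$. Choose $L$ and a minimizer $R^*$ with $\mathrm{KL}(Q_L\|R^*)>L(I-\epsilon)$. Let $\varphi^*=Q_L/R^*$ on the support of $Q_L$, and $\varphi^*=0$ elsewhere. Differentiating along the segment from $R^*$ to any $R\in\mathcal M_L(C')$ gives $\mathbb E_R\varphi^*\le1$. Rational approximation from below yields a listed $\varphi$ with $\mathbb E\log\varphi>L(I-\epsilon)$.

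The logarithms of its $L$ offset products add up to the sum of $\log\varphi$ over all sliding windows. By the ergodic theorem, the largest of them is at least $T(I-\epsilon)-o(T)$ almost surely. There are finitely many $C'$, so Part 1 follows.

*Part 2.* Let $C'$ attain the minimum defining $I$. Let $\mathsf H$ be the entropy rate of the graph sequence. Choose $L$ so large that the entropy of $Q_L$ is at most $L(\mathsf H+\epsilon)$ and $\log2\le L\epsilon$.

Let $R$ be the equal mixture of the minimizer $R^*$ and the law generated under $C'$ by a fixed matrix with distinct rows and entries in $(0,1)$. Then $R$ has full support, and
$$-\mathbb E_{Q_L}\log R\le L(\mathsf H+I+2\epsilon).$$

Concatenate independent windows of matrices generating $R$, and shift by a uniform offset. This gives a stationary ergodic instance with partition $C'$. Its law $R_T$ is the arithmetic mean of the $L$ fixed-offset laws, so it is at least their geometric mean. Therefore
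$$\log R_T(A^1,\dots,A^T)\ge\frac1L\sum_{t\le T-L+1}\log R(A^t,\dots,A^{t+L-1})-O(1).$$
The Shannon–McMillan–Breiman theorem states that $T^{-1}\log Q_T\to-\mathsf H$ almost surely. With the ergodic theorem, it gives $\limsup T^{-1}\log(Q_T/R_T)\le I+2\epsilon$ under the original instance.

The output $C$ is an error under $R_T$. A change of measure thus gives
$$\Pr(\tau_\delta\le T)\le\delta+\delta e^{T(I+3\epsilon)}+o(1)\qquad(T\to\infty).$$
Take $T=\lfloor\log(1/\delta)/(I+4\epsilon)\rfloor$. Since $\epsilon$ is arbitrary, Part 2 follows.

*Part 3.* Move one node from $C_a$ to $C_b$ and keep the law of the matrices. Convexity of relative entropy gives $I\le nI_\infty+o(n)$.

For the reverse inequality, take $L=1$ and let $m=d(C,C')$. Since $\lambda\omega\ge\lambda-1$, (10) with $\eta=1/1536$ is at least $\kappa mnh$ for large $n$. This exceeds $nI_\infty$ once $m$ exceeds a constant $m_0$.

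For $m\le m_0$, label the partitions so that they agree on a set $Y$ of $n-m$ nodes. Choose $i\in C_a\cap C'_b$ with $a\ne b$. Let $\hat P$ consist of the block edge frequencies inside $Y$.

Let $\varphi$ be the likelihood ratio of row $a$ of $\hat P$ against row $b$, evaluated on the edges from $i$ to $Y$. Set $\varphi=1$ if some entry of $\hat P$ lies outside $[\epsilon_0/2,1-\epsilon_0/2]$.

Under $C'$ and any matrix $P'$, each factor of $\varphi$ has mean at most $1+(2/\epsilon_0)\|\hat P-P'\|_\infty$ given $\hat P$. Each entry of $\hat P$ averages order $n^2$ independent indicators, so Hoeffding's lemma gives
$$\mathbb E\varphi\le\mathbb E\exp\big((2n/\epsilon_0)\|\hat P-P'\|_\infty\big)=O(1),$$
uniformly in $P'$. Under $Q_1$, bounded convergence gives
$$\mathbb E\log\varphi=n\sum_k\pi_k\,\mathbb E\operatorname{kl}(P^1_{ak},P^1_{bk})+o(n).$$
Both estimates are uniform over these $C'$, and (9) finishes the proof. ∎

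### D. Running time

When there are enough layers, the search in Algorithm 1 can usually be replaced by checking one candidate.

**Proposition 12.** There is a polynomial-time procedure that, given $\delta\in(0,1)$, returns a partition or abstains. It returns a wrong partition with probability at most $\delta$.

Put $h_T=J/(nT)$, and suppose that $Th_T^4\ge B\log(n\log3T)$ and $\log(1/\delta)\le\kappa r$. Then the procedure abstains with probability at most $2e^{-\kappa Th_T^4}$. Running Algorithm 1 after an abstention gives exact recovery with failure probability at most $\delta+e^{-\kappa r}$. If also $Th_T^4\ge Bn$, the total expected time is polynomial.

*Proof.* For nodes $i\ne j$, let
$$\Gamma_{ij}=\max_{w,e,f}\frac1T\sum_t(A^t_{iw}-A^t_{jw})(A^t_e-A^t_f),$$
where the four node pairs are distinct. If $i,j$ share a community, all these averages have mean zero. Otherwise one of them has mean $T^{-1}\sum_t(p_t-q_t)^2\ge h_T^2$, since $\chi\le|p-q|$.

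Let $\tilde C$ be the single-linkage clustering of $\Gamma$ into $K$ classes. By Hoeffding's inequality, $\tilde C=C$ except with probability $2n^7e^{-Th_T^4/18}$.

Abstain if $\tilde C\notin\mathcal C$. Otherwise, for each $i,j$ separated by $\tilde C$, build the probes of Lemma 4 from $\tilde C$ with $U=\{i\}$ and $U'=\{j\}$. Return $\tilde C$ if, for every such pair, the average payoff of the $G$ bets is at least $K^n/\delta$. Otherwise abstain.

Every wrong partition in $\mathcal C$ separates two nodes of one true community, and the bets for those nodes are fair. Markov's inequality and a union bound over $\mathcal C$ bound the probability of a wrong output by $\delta$.

For the true partition these probes have $\alpha\gtrsim1/n$. By Lemma 9, it fails the check with probability at most $n^2GK^n\delta^{-1}e^{-\kappa_1r}$. Since $r\ge\Psi_3(J)\ge nTh_T^4$, this is at most $e^{-\kappa r}$ for suitable constants. The remaining claims follow from Theorem 6 and the running time of Algorithm 1. ∎

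## VI. EXAMPLES

**Communities of size two do not suffice.** Take two communities of size two and $P^t_{12}=1/2$. Let all $P^t_{11}$ and $P^t_{22}$ be independent and uniform on $\{1/4,3/4\}$. The rows differ in every layer, yet all observed edges are independent fair coins. Corollary 7 therefore fails if the minimum size 3 is lowered.

**The first term of (7) cannot be dropped.** Let $K=2$. Alternate between the matrix with all entries $1/2$ and the matrix with diagonal $3/4$ and off-diagonal $1/4$. Use independent holding times with tail $\Pr(\text{length}>t)=(t+1)^{-3/2}$, started in stationarity.

This process is ergodic and its mean is nonsingular. With probability of order $T^{-1/2}$, however, the first $T$ layers all use the first matrix and reveal nothing. Every estimator then has worst-case failure probability at least of order $T^{-1/2}$.

Thus the $O(1/T)$ bound of [Wang and Zhang] needs an assumption beyond ergodicity. The variance estimate it takes from [Han et al., 2015] treats the $P^t$ as uncorrelated. Corollary 7 and Theorem 11 apply to this example as stated.

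## VII. CONCLUSION AND FUTURE DIRECTIONS

We found the order of the minimax error exponent for fixed communities under arbitrary time-varying edge probabilities. For ergodic processes we also found the exact first-order observation time.

The constants in Theorems 6 and 10 do not match, and we have not optimized their dependence on $K$ and the community sizes. It also remains open to find the best exponent attainable in polynomial time below the range of Proposition 12, and to treat memberships that change with time.

## REFERENCES

- [Bhattacharyya and Chatterjee, 2020] General community detection with optimal recovery conditions for multi-relational sparse networks with dependent layers. arXiv:2004.03480.
- [Birgé, 2006] Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*
- [Chan et al., 2014] Chan, Diakonikolas, Valiant and Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*.
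- [Chen et al., 2022] Chen, Liu and Ma. Global and individualized community detection in inhomogeneous multilayer networks. arXiv:2012.00933.
- [Chernoff, 1959] Sequential design of experiments. *Ann. Math. Statist.*
- [Choi et al., 2012] Choi, Wolfe and Airoldi. Stochastic blockmodels with a growing number of classes. *Biometrika*.
- [Diakonikolas and Kane, 2016] A new approach for testing properties of discrete distributions. *FOCS*.
- [Grünwald et al., 2024] Grünwald, de Heide and Koolen. Safe testing. *J. R. Stat. Soc. B*.
- [Han et al., 2015] Han, Xu and Airoldi. Consistent estimation of dynamic and multi-layer block models. arXiv:1410.8597.
- [Lei et al., 2020] Lei, Chen and Lynch. Consistent community detection in multi-layer network data. *Biometrika*.
- [Lei and Lin, 2023] Bias-adjusted spectral clustering in multi-layer stochastic block models. arXiv:2003.08222.
- [Lei et al., 2024] Lei, Zhang and Zhu. Computational and statistical thresholds in multi-layer stochastic block models. arXiv:2311.07773.
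- [Ndaoud, 2022] Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*
- [Paul and Chen, 2016] Community detection in multi-relational data with restricted multi-layer stochastic blockmodel. arXiv:1506.02699.
- [Wang and Zhang] Y. Wang and D. Zhang. Community detection in multilayer graphs using spectral methods and core-finding. EECS 598 final report, University of Michigan.
- [Yanchenko et al., 2025] Yanchenko, Williams and Martin. Hypothesis testing for community structure in temporal networks using e-values. arXiv:2507.23034.
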